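# Changepoint Detection with Arbitrary Learners: The Worst-Case Price of Data Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Wang, Wang and Zou showed that changepoint detection with a cross-fitted loss and a fixed number of interleaved folds requires little of the learner beyond accuracy on nearly homogeneous segments. We ask how far this principle extends to other out-of-sample evaluations. In a binary response model with logarithmic loss, we study the smallest penalty that controls false detections for all learners that are exact on the whole sample. We bound this penalty from below for every splitting scheme, and show that the bound is sharp for broad families of schemes. With $M=o(n/\log n)$ folds and a polynomial number $q$ of tuning values, the penalty is $(1+o(1))M\log(nq^2)$. It has exact order $\sqrt n$ for out-of-bag evaluation of an infinite subsampled ensemble, and order $n$ for leave-one-out. We also give two examples with learners that use only their training data. A low-dimensional lasso whose tuning grid contains zero needs more than a logarithmic penalty when $M\to\infty$. With contiguous folds, a root-$n$ consistent learner can miss a change of constant size.

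## 1 Introduction

Let $z_1,\ldots,z_n$ be independent observations whose distributions $P_i$ are constant between $K^*$ changepoints. Given a loss $L_I$ for each segment $I$, one estimates the changepoints by minimizing

$$
\sum_{k=1}^{K+1}L_{(\tau_{k-1},\tau_k]}+\gamma K \tag{1}
$$

over $K$ and $0=\tau_0<\cdots<\tau_{K+1}=n$.

A flexible learner can make an in-sample loss small on any segment. Qian, Wang, Wang and Zou (2024), henceforth QWWZ, therefore compute $L_I$ by $M$-fold cross-fitting. Their recycled cross-validation (RECV) also minimizes this loss over a pool of tuning values. Suppose that the excess prediction risk summed over a fold is of order $d_{\rm acc}\gtrsim\log n$ on nearly homogeneous segments. For fixed $M$, interleaved folds, and suitable signal and loss conditions, they prove that a penalty $\gamma\asymp d_{\rm acc}$ recovers $K^*$. A change of size $\Delta$ is then located to within $O(d_{\rm acc}/\Delta)$.

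The appeal of this result is that the learner may behave badly on all other segments. Its cost is that each fit discards a fixed share of the data. More folds, repeated splits, out-of-bag prediction and leave-one-out all promise to use the data better. This leads to our question: how heavily can the data be reused before accuracy alone stops being sufficient?

### 1.1 Our contributions

We study the *critical penalty* $\gamma_n^*$, the smallest penalty that controls false detections in the worst case over learners that are exact on the whole sample. Learners may use the length of the current segment. For binary responses, logarithmic loss and a single learner, we obtain the following values.

| Evaluation | $\gamma_n^*$ |
|---|---|
| $M$ balanced folds, single or repeated, $M=o(n/\log n)$ | $\sim M\log n$ |
| All subsamples at a fixed rate $\rho$, losses averaged | $\sim(1-\rho)^{-1}\log n$ |
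| The same subsamples, predictions averaged (out-of-bag) | $\asymp\sqrt n$ |
| Leave-one-out | $\asymp n$ |

- We prove a lower bound for every splitting scheme, in terms of its training set sizes. For each distribution of the omitted fraction for which the bound is finite, some scheme attains it, including the constant. Recycling $q$ tuning values replaces $\log n$ by $\log(nq^2)$.
- We show that the same price enters the signal requirement. For up to $n^{1/3}$ interleaved folds, we show that the localization bound needs a term $M\log n/\Delta$.
- We prove an exponential inequality for out-of-bag losses. It shows that searching over all segmentations costs no logarithmic factor on top of $\sqrt n$.
- We show that RECV with the lasso comes within a factor $O(\log M)$ of the worst case, for diverging $M\le n^{1/6}$. The example has $p<n$ and a tuning grid containing zero.
- We give a counterexample to Theorem 3 of QWWZ as stated, which concerns contiguous folds.

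None of these results contradicts their theory for a fixed number of interleaved folds.

### 1.2 Related literature

**Cross-validation with arbitrary learners.** Blum, Kalai and Langford (1999) use convexity to show that $M$-fold validation is no worse than a single hold-out. Kearns and Ron (1999) show that leave-one-out can fail without stability. Nachum, Urbanke and Weinberger (2025) construct learners whose $M$-fold risk estimate has mean squared error of order $M/n$. See also their 2026 paper, and arXiv:2612.42377 on worst-case standard errors. These works concern risk estimation on one sample. A changepoint search selects the most favorable of many samples, so it depends on large deviations of the loss below that of the true model.

**Sample splitting for changepoints.** Zou, Wang and Li (2020) and Pein and Shah (2021) use held-out data to choose among fitted segmentations. Londschien, Bühlmann and Kovács (2023) use out-of-bag predictions of segment labels. Their objective differs from the one in Section 4.1, and we make no claim about it.

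**Techniques.** Our lower bound adapts random coding for the erasure channel (Elias, 1955). Our upper bounds use the mean-one property of held-out likelihood ratios (Wasserman, Ramdas and Balakrishnan, 2020) and the averaging argument behind Han's (1978) inequality. One step in the out-of-bag proof is the tensorization of maximal correlation (Witsenhausen, 1975). It is close to the stability of bagging proved by Soloff, Barber and Willett (2024).

### 1.3 Structure and notation

Section 2 defines the problem, and Section 3 develops the general theory. Section 4 treats out-of-bag evaluation and the lasso. Section 5 treats contiguous folds, and Section 6 concludes. All proofs are in the Supplementary Material. Numbered results of QWWZ refer to their revised arXiv version, which includes temporal dependence.

We write $\ell(z;f)$ for the loss of a model $f$, and $f_i^*$ for the true model at time $i$. The *gain* on a segment is

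$$
G_I=\sum_{i\in I}\ell(z_i;f_i^*)-L_I .
$$

The minimizer of (1) has $\widehat K$ changepoints, with ties resolved toward smaller $K$. The search may impose a minimum segment length $d_{\rm m}\le n/3$ that the true segmentation satisfies. Limits are taken as $n\to\infty$.

## 2 General framework

### 2.1 Splitting schemes

A *learner* is a deterministic map from a training sample $z_T$, and the length of the current segment, to a model $\hat f_T$. Access to the length lets hyperparameters vary between segments. A *pool* consists of $q$ learners indexed by $\lambda\in\Lambda$. As in QWWZ, $q\le n^c$ for a constant $c$. Put

$$a_n=\log(nq^2).$$

A *splitting scheme* assigns nonrandom weights $w_I(i,T)\ge0$ to the pairs $i\in I$, $T\subset I\setminus\{i\}$, with $\sum_Tw_I(i,T)=1$ for each $i$. The segment loss is

$$
L_I=\min_{\lambda\in\Lambda}L_I(\lambda),\qquad L_I(\lambda)=\sum_{i,T}w_I(i,T)\,\ell\bigl(z_i;\hat f_T(\lambda)\bigr).
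$$

The gain corresponding to $L_I(\lambda)$ is denoted by $G_I(\lambda)$.

A scheme is *of $M$-fold type* if it partitions $I$ into at most $M$ folds and scores each observation with a training set disjoint from its fold. Averages of such schemes are also said to be of $M$-fold type. *Interleaved folds* are the residue classes modulo $M$, called order-preserved splitting by QWWZ. A scheme is *exchangeable* if $w_I(i,T)$ depends on $(i,T)$ only through $|T|$.

Define

$$
N_I(k)=\sum_{i,T:\ |I\setminus T|\le k}w_I(i,T),\qquad R_I=\max_{1\le k\le|I|}\frac{N_I(k)}k .
$$

Thus $N_I(k)$ counts the evaluations whose training set omits at most $k$ observations. We call $R_I$ the *reuse index*. It equals $M$ for $M$ equal folds and $|I|$ for leave-one-out.

### 2.2 The critical penalty

**Example 1 (Binary responses).** Let $z_i=(x_i,y_i)$, where $x_i$ is uniform on $[0,1]$, $y_i\in\{-1,1\}$, and $\mathbb E(y_i\mid x_i)=f_i^*(x_i)$. Models are functions $f:[0,1]\to(-1,1)$, and

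$$\ell(z;f)=-\log\frac{1+yf(x)}2 .$$

Let $\mathbb P_0$ be the law under which $f_i^*=0$ for all $i$. For a change, $\Delta$ is the larger of the two Kullback–Leibler divergences between the adjacent distributions.

**Definition 1.** The critical penalty $\gamma_n^*$ is the infimum of those $\gamma$ for which $\mathbb P_0(\widehat K\ge1)\le1/2$, for every pool of size $q$ in which some learner returns the true model when $I=(0,n]$.

The pool thus has no prediction error on the only true segment, and $\gamma_n^*$ measures the cost of the evaluation method itself.

## 3 A unified theory

### 3.1 A lower bound for every scheme

The lower bound uses a truncated reuse index,

$$
\underline R_n=\min_{n/3\le|I|\le2n/3}\ \max_{2a_n\le k\le|I|}\frac{N_I(k)}k .
$$

**Theorem 1.** *Consider Example 1 with any sequence of splitting schemes, and fix $\epsilon\in(0,1)$. There are pools of $q$ learners with the following properties.*

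*(a) Each learner ignores the order of its training data and returns models with $|f|\le1-\epsilon/10$.*

*(b) Each learner returns the true model $0$ unless $n/3\le|I|\le2n/3$. If $q\ge2$, one learner always returns it.*

*(c) If $\gamma\le(1-\epsilon)\underline R_na_n$, then $\mathbb P_0(\widehat K\ge1)\to1$.*

For these models the loss is bounded, and the excess risk is comparable to the squared $L_2$ distance. The loss and accuracy conditions of QWWZ therefore hold with $d_{\rm acc}\asymp\log n$.

The learners return the first rule in a fixed list that fits the training labels in a region of the covariate space. The search finds a segment on which a fitting rule occurs about $2^r$ times earlier than expected, where $r\approx\log_2n$ for $q=1$. That rule is still selected after almost $r$ labels in the region are deleted. With $M$ folds, every fold recovers it and gains almost $r$ bits. One coincidence is thus counted $M$ times.

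### 3.2 Matching upper bounds

**Condition 1 (Loss).** For every $i$ and every fixed model $f$, $\mathbb E\exp\{\ell(z_i;f_i^*)-\ell(z_i;f)\}\le1$.

This holds for any correctly specified negative log-likelihood. In particular, it covers Example 1 and half the squared loss under standard Gaussian noise. The next two results allow the data to contain changes.

**Lemma 1.** *Let $R>0$ and $\zeta\ge0$. Suppose that $\mathbb E\exp[\{G_I(\lambda)-\zeta|I|\}/R]\le1$ for all $I$ and $\lambda$. If $d,s\ge0$ and $\gamma\ge d+\zeta n+R(a_n+s)$, then*

$$\mathbb P(\widehat K\ge1)\le\mathbb P(G_{(0,n]}<-d)+2e^{-s}.$$

**Theorem 2.** *Under Condition 1, every learner satisfies $\mathbb E\exp\{G_I(\lambda)/R\}\le1$ in each of the following cases:*

*(a) the scheme is of $M$-fold type and $R=M$;*

*(b) the scheme is exchangeable and $R\ge R_I$.*

Combining these bounds with Theorem 1 gives exact constants.

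**Corollary 1.** *In Example 1, the following statements hold.*

*(a) Let $M=o(n/\log n)$. Any scheme whose training sets omit at most $\lceil|I|/M\rceil$ observations has $\gamma_n^*\ge(1-o(1))Ma_n$. Balanced $M$-fold cross-fitting, with any number of repetitions, has*

$$\gamma_n^*\sim M\log(nq^2).$$

*(b) Let $F$ be a fixed distribution function on $(0,1]$ with $R(F)=\sup_uF(u)/u<\infty$. Every scheme with $N_I(k)=|I|F(k/|I|)$ has $\gamma_n^*\ge(1-o(1))R(F)a_n$. The exchangeable scheme with these counts has $\gamma_n^*\sim R(F)a_n$.*

*(c) Leave-one-out has $(1/6-o(1))n\le\gamma_n^*\le n\log2$.*

Averaging over all balanced partitions is therefore no safer, to first order, than using one. Recycling adds $2M\log q$ to the penalty. Nested cross-validation produces a single learner and avoids this term, although its selection step may reduce accuracy.

### 3.3 Signal strength and localization

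A penalty that suppresses false detections also hides changes. Consider one change at $\lfloor2n/5\rfloor$. The *ideal learner* returns the pre-change model when $|I|<n/2$ and the post-change model otherwise. It is exact on both true segments.

**Corollary 2.** *In Example 1, suppose that $\underline R_n\ge3/2$. If $\gamma\le\frac56\underline R_na_n$, a pool from Theorem 1 reports a false change with probability tending to one. If $\gamma>\frac56\underline R_na_n$, the ideal learner gives $\widehat K=0$ with probability tending to one whenever $n\Delta=o(\underline R_na_n)$.*

Knowing the number of changes does not remove the cost. Let $\hat\tau$ minimize $L_{(0,t]}+L_{(t,n]}$.

**Theorem 3.** *Consider Example 1 with one change at $\tau$, one learner and $M\ge2$ interleaved folds. Put $H^2=1-\int\sqrt{dP_1\,dP_n}$.*

*(a) Let $d\ge0$ and $h=M+(d+4M\log n)/H^2$. If $h\le\tau\wedge(n-\tau)$, then every learner satisfies*

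$$\mathbb P(|\hat\tau-\tau|\ge h)\le\mathbb P(G_{(0,\tau]}+G_{(\tau,n]}<-d)+n^{-1}.$$

*(b) Let $M\le n^{1/3}$ and $\tau=\lfloor2n/5\rfloor$, and let $f_i^*$ change from $0$ to $\theta=n^{-1/4}$. Put $h=\lceil M\log n/(16\theta^2)\rceil$. There is a learner that agrees with the ideal learner at all lengths within $h$ of $\tau$ or $n-\tau$, and for which $\mathbb P(|\hat\tau-\tau|>h)\to1$.*

In (b), $H^2\asymp\Delta\asymp\theta^2$, and (a) applies with $d=0$. The error in this example therefore has exact order $M\log n/\Delta$.

## 4 Applications

### 4.1 Out-of-bag evaluation

Fix $\rho\in(0,1)$ and put $\omega=\rho/(1-\rho)$. For $i\in I$, let $T$ contain each element of $I\setminus\{i\}$ independently with probability $\rho$. Write $\mathbb E_T$ for the average over this subsample.

Averaging the *losses* gives $\sum_i\mathbb E_T\ell(z_i;\hat f_T)$, which is an exchangeable scheme. With $X\sim\mathrm{Bin}(|I|-1,1-\rho)$,

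$$N_I(k)=|I|\,\mathbb P(1+X\le k)\le|I|\,k\,\mathbb E(1+X)^{-1}\le k/(1-\rho).$$

The law of large numbers also gives $\underline R_n\to1/(1-\rho)$. Hence $\gamma_n^*\sim a_n/(1-\rho)$ by Theorems 1 and 2 and Lemma 1.

Out-of-bag evaluation averages the *predictions* instead:

$$L_I(\lambda)=\sum_{i\in I}\ell\bigl(z_i;\mathbb E_T\hat f_T(\lambda)\bigr).\tag{2}$$

This is not a splitting scheme, but Definition 1 and Lemma 1 apply unchanged.

**Theorem 4.** *Consider Example 1 with the loss (2).*

*(a) Suppose that all true label probabilities are at least $1/B$. For every base learner, every segment $I$ and every $0<\eta\le(1-\rho)e^{-B}/4$,*

$$
\mathbb E\exp\Bigl[\eta\log\Bigl(\frac{1-\rho}{4\eta}\Bigr)\Bigl\{G_I(\lambda)-\frac{\eta\omega B^2|I|}2\Bigr\}\Bigr]\le1 .
$$

*(b) We have $\gamma_n^*\asymp\sqrt n$. For $q=1$ and large $n$,*

$$\tfrac15\sqrt{\omega n}\le\gamma_n^*\le(4+o(1))\sqrt{\omega n}.$$

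The same fitted models thus need a logarithmic or a polynomial penalty, depending on the order in which one averages and scores them. The logarithm in (a) offsets the cost of the search, which is why (b) has no logarithmic gap.

### 4.2 Recycled cross-validation for the lasso

Let $x_i\sim N(0,I_p)$ and $y_i\sim N(0,1)$ be independent, so that the regression vector is zero and there is no change. Use the loss $(y-x^\top f)^2$ and the lasso as normalized by QWWZ,

$$\hat f_T(\lambda)\in\arg\min_f\bigl\{\|y_T-X_Tf\|^2+\lambda\sqrt{|T|}\,\|f\|_1\bigr\}.$$

**Theorem 5.** *Use $M\le n$ interleaved folds with $M\to\infty$, and let $d_{\rm m}=O(\log n)$. Put*

$$M'=M\wedge\lfloor n^{1/6}\rfloor,\qquad b=\Bigl\lfloor\frac{\log n}{6\log M'}\Bigr\rfloor,\qquad p=(M'-3)b .$$

*Suppose that $\Lambda$ contains $0$ and a value of at least $9\sqrt{\log n}$. If $\gamma\le p/5$, then $\mathbb P(\widehat K\ge1)\to1$.*

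For $M\le n^{1/6}$, the penalty must therefore be at least of order $M\log n/\log M$. Order $M\log n$ suffices by Theorem 2 and Lemma 1, since the larger tuning value returns the true model with probability tending to one. For leave-one-out, the penalty must be at least of order $n^{1/6}$. Corollary 1 of QWWZ prescribes order $\log p$ at bounded sparsity, so it does not extend to a growing number of folds.

## 5 Splitting for temporally dependent data

For dependent data, QWWZ use contiguous folds and remove from training a buffer of $v$ observations on each side of the validation fold. Theorem 2(a) covers this scheme. However, a fold can now lie entirely within one regime, and the training data can reveal which one.

**Proposition 1.** *Let $4\mid n$. Let the $z_i$ be independent, with law $N(1,1)$ for $i\le n/2$ and $N(-1,1)$ afterwards. Use the loss $(z-f)^2$, four balanced contiguous folds and a buffer $v=O(\sqrt n)$. Take*

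$$\hat f_T=\bar z_T+\frac9{4|T|}\sum_{i\in T}(z_i-\bar z_T)^3,\qquad \hat f_\emptyset=0 .$$

*(a) Consider segments whose endpoints are within $O(\log^2n)$ of those of a true segment. Uniformly over these segments and their folds, the risks of $\hat f_T$ and of the population mean over $T$, summed over the fold, differ by $O_P(1)$.*

*(b) If $\gamma\ge9\log n$, then $\mathbb P(\widehat K=0)\to1$.*

This learner ignores order, is translation equivariant, and is root-$n$ consistent for every Gaussian mean. Conditions 1–3 of QWWZ hold with $d_{\rm acc}=\log^2n$ and $\kappa_1=\kappa_2=1$. Their Condition 9 also holds, with its decay bounds read at positive lags. Indeed, the dependence coefficients vanish at those lags, and the decoupled fit equals the original fit. With $v\asymp\log n$ and $\gamma\asymp d_{\rm m}\asymp\log^2n$, their Theorem 3 asserts that $\widehat K=1$, contrary to (b).

Their supplement handles contiguous folds under an additional proviso: the fitted model must not predict the validation fold much better than the population minimizer for the training set does. This proviso is absent from the theorem's hypotheses, and Proposition 1 shows that it cannot simply be dropped.

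## 6 Concluding remarks

Out-of-sample evaluation limits the gain from overfitting, and the limit depends on how the data are reused. In the model studied here, training on a fraction $1-1/M$ of each segment costs at least $M\log n$ per changepoint, to first order, under any splitting scheme with $M=o(n/\log n)$.

The lower bounds in Theorems 1, 3 and 4 use specially constructed learners that depend on the segment length. A particular learner may need a much smaller penalty. We have not determined the out-of-bag constant, or whether Theorem 5 has an analogue for $p\ge n$. For schemes outside Theorem 2, we prove only the lower bound.

# Supplementary Material

## S1 Proof of Theorem 1

Fix $\delta\in(0,1/10)$. Divide $[0,1]$ into $n^3$ equal cells. A *rule* is a $\{-1,1\}$-valued function that is constant on each cell. A *random list* is an infinite sequence of independent uniform rules, independent of the data. The event $\mathcal E$ that the $x_i$ lie in distinct cells has probability at least $1-1/n$.

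Given integers $k\ge r\ge1$, put $u=(1-2\delta)r/k$ and call $i$ *active* if $x_i\le u$. A rule $\phi$ *fits* a set $S$ if $\phi(x_i)=y_i$ for every active $i\in S$.

The *list learner* takes the first rule $\phi$ that fits $T$ and returns $(1-\delta)\phi(x)\mathbf 1\{x\le u\}$. It returns $0$ if no rule fits, or if $|T|<|I|-k$.

**Lemma S1.** *There is a sequence $\varepsilon_r\to0$, depending only on $\delta$, with the following property. Suppose that $f_i^*=0$ on $I$ and $N_I(k)\ge k$. Then there is an event $\mathcal E_I$, determined by the covariates, with $\mathbb P(\mathcal E_I)\ge1-\varepsilon_r$, such that on $\mathcal E\cap\mathcal E_I$ the list learner satisfies*

$$
\mathbb P\Bigl(G_I\ge(1-5\delta)\frac{N_I(k)}k\,r\log2\ \Bigm|\ z_1,\ldots,z_n\Bigr)\ge2^{-r-2}.
$$

*Proof.* Let $b(S)$ count the active indices in $S$. Let $\sum'$ run over the pairs $(i,T)$ with $i$ active and $|I\setminus T|\le k$. All other pairs have zero gain. Define

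$$
W=\sum\nolimits'w_I(i,T),\qquad V=\sum\nolimits'w_I(i,T)\bigl(1\wedge2^{\,b(I\setminus T)-r}\bigr).
$$

The variable $W$ is a sum over $i$ of independent variables in $[0,1]$. Its mean is $\mu=uN_I(k)\ge r/2$, and its variance is at most $\mu$.

Given that $i$ is active, $b(I\setminus T)$ is stochastically bounded by $1+\mathrm{Bin}(k,u)$. This binomial has mean $(1-2\delta)r$ and variance at most $r$. For $r>1/\delta$, Chebyshev's inequality gives

$$\mathbb EV\le\mu\{2^{-\delta r}+r/(\delta r-1)^2\}.$$

By Chebyshev's and Markov's inequalities, the event

$$\mathcal E_I=\{W\ge(1-\delta)\mu,\ \ 2V\log(2/\delta)\le\delta\mu\log2\}$$

has probability at least $1-\varepsilon_r$, with $\varepsilon_r$ as required.

Now fix data in $\mathcal E\cap\mathcal E_I$. Let $j_S$ be the position of the first rule that fits $S$. Then $j_I$ is geometric with success probability $2^{-b(I)}$. For $J=2^{(b(I)-r)\vee0}$, we have $\mathbb P(j_I\le J)\ge2^{-r-1}$.

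Condition on $j_I=j\le J$. Each earlier rule is conditioned not to fit $I$, so it fits $T$ with probability at most $2^{-b(T)}$. Therefore

$$\mathbb P(j_T\ne j_I\mid j_I=j)\le(J-1)2^{-b(T)}\le2^{\,b(I\setminus T)-r}.$$

With conditional probability at least $1/2$, the pairs in $\sum'$ with $j_T\ne j_I$ thus have total weight at most $2V$. Each of them gains at least $\log\delta$. Every other pair in $\sum'$ gains $\log(2-\delta)\ge(1-\delta)\log2$. In that case

$$G_I\ge(1-\delta)W\log2-2V\log(2/\delta)\ge(1-3\delta)\mu\log2 .$$

Substituting $\mu=(1-2\delta)rN_I(k)/k$ completes the proof. ∎

*Proof of Theorem 1.* Take $\delta=\epsilon/10$. As $t$ ranges over the integers in $[n/3,n/2)$, the segments $(0,t]$ and $(t,n]$ have pairwise distinct lengths in $[n/3,2n/3]$. A learner can therefore be specified separately on each of them. At all other lengths it returns $0$.

For each such segment, choose $k$ attaining the maximum in the definition of $\underline R_n$. Then $N_I(k)\ge k$, because $N_I(|I|)=|I|$. Use $q'=(q-1)\vee1$ list learners, with independent lists for all learners and segments. If $q\ge2$, the remaining learner always returns $0$. On left and right segments respectively, take

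$$r_1=\lfloor(1-\delta)\log_2(nq)\rfloor,\qquad r_2=\lfloor(1-\delta)\log_2q\rfloor .$$

Both are at most $2a_n\le k$. If $q<n^\delta$, let the learners return $0$ on right segments instead, and set $r_2=0$. In either case, $(r_1+r_2)\log2\ge(1-3\delta)a_n$ for large $n$.

Call $t$ *good* if $\mathcal E_I$ holds on each of its segments that uses list learners. By Markov's inequality, with probability tending to one, $\mathcal E$ holds and at least $n/13$ values of $t$ are good. Fix such data.

For a good $t$, some learner achieves the gain in Lemma S1 on the left with probability at least

$$1-\exp(-q'2^{-r_1-2})\ge1-\exp(-n^{\delta-1}/8).$$

When lists are used on the right, the corresponding probability is at least $1-\exp(-q^\delta/8)\to1$. These events are independent across sides and values of $t$. Hence, with probability tending to one, some $t$ satisfies

$$G_{(0,t]}+G_{(t,n]}\ge(1-8\delta)\underline R_na_n>\gamma .$$

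Since $G_{(0,n]}=0$, this forces $\widehat K\ge1$. By Fubini's theorem, the lists can be fixed for each $n$ without reducing this probability. ∎

## S2 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Suppose that $\widehat K=K\ge1$ and $G_{(0,n]}\ge-d$. Then some segmentation $I_1,\ldots,I_{K+1}$ and some tuning values satisfy

$$\sum_kG_{I_k}(\lambda_k)\ge K\gamma-d\ge\zeta n+KR(a_n+s).$$

Gains on disjoint segments are independent. By Markov's inequality, each fixed choice satisfies this bound with probability at most $e^{-K(a_n+s)}$. There are at most $n^Kq^{K+1}/K!\le e^{Ka_n}/K!$ choices. Summing over $K\ge1$ gives $\exp(e^{-s})-1\le2e^{-s}$. ∎

*Proof of Theorem 2.* We suppress $\lambda$.

(a) Let $G_m$ be the gain on fold $m$, taken to be zero for an empty fold. Conditioning on the data outside that fold gives $\mathbb Ee^{G_m}\le1$. Convexity gives $e^{G_I/M}\le M^{-1}\sum_me^{G_m}$. A second use of convexity covers averages of schemes.

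(b) Let $\nu=|I|$. Let $\mathbb Q$ be any law of $z_I$ with $D=\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)<\infty$, and put

$$h(i,T)=\mathbb E_{\mathbb Q}\,\mathrm{KL}(\mathbb Q_{z_i\mid z_T}\,\|\,P_i).$$

Apply the variational inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g$ conditionally on $z_T$. By Condition 1,

$$\mathbb E_{\mathbb Q}\{\ell(z_i;f_i^*)-\ell(z_i;\hat f_T)\}\le h(i,T).$$

Let $h_k$ be the average of $h(i,T)$ over the pairs with $|I\setminus T|=k$, and set $h_{\nu+1}=0$. Convexity of relative entropy shows that $h(i,T)$ increases with $T$. Hence $h_1\ge\cdots\ge h_{\nu+1}$. Averaging the chain rule over all orderings of $I$ gives $\sum_kh_k=D$.

By exchangeability and summation by parts,

$$
\mathbb E_{\mathbb Q}G_I\le\sum_{k=1}^\nu\{N_I(k)-N_I(k-1)\}h_k=\sum_{k=1}^\nu N_I(k)(h_k-h_{k+1})\le R\sum_{k=1}^\nu k(h_k-h_{k+1})=RD .
$$

Take $d\mathbb Q\propto e^{(G_I\wedge c)/R}d\mathbb P$, which has a bounded density. Then

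$$\log\mathbb Ee^{(G_I\wedge c)/R}=\mathbb E_{\mathbb Q}(G_I\wedge c)/R-D\le0 .$$

Let $c\to\infty$. ∎

## S3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Every pool in Definition 1 has $G_{(0,n]}\ge0$. The upper bounds in (a) and (b) follow from Theorem 2 and Lemma 1 with $d=\zeta=0$ and $s=2$. In (c), losses are nonnegative and $L_{(0,n]}\le n\log2$.

For the lower bounds, apply Theorem 1 with the following choices of $k$.

- In (a), $k=\lceil|I|/M\rceil$ gives $\underline R_n\ge(1-o(1))M$.
- In (b), $k=\lceil u|I|\rceil$ gives $\liminf\underline R_n\ge F(u)/u$ for every fixed $u$.
- In (c), $k=\lceil2a_n\rceil$ gives $\underline R_na_n\ge(1/6-o(1))n$. ∎

*Proof of Corollary 2.* The first statement is Theorem 1 with $\epsilon=1/6$.

The ideal learner ignores the data, so $\mathbb Ee^{G_I}\le1$ for all $I$. Also $\mathbb EG_{(0,n]}\ge-n\Delta$. The positive part of $G_{(0,n]}$ has mean at most $1$, so its negative part has mean at most $n\Delta+1$.

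Apply Lemma 1 with $R=1$, $\zeta=0$ and $d=s=\underline R_na_n/12$. This is allowed because $\underline R_n\ge3/2$. We obtain $\mathbb P(\widehat K\ge1)\le(n\Delta+1)/d+2e^{-s}\to0$. ∎

## S4 Proof of Theorem 3

Write $G(t)=G_{(0,t]}+G_{(t,n]}$, so that $\hat\tau$ maximizes $G(t)$.

(a) Let $P_f$ be the law of an observation under model $f$, and put $A(P,Q)=\int\sqrt{dP\,dQ}$. The Cauchy–Schwarz inequality gives

$$A(P_f,P_1)A(P_f,P_n)\le\tfrac14\{A(P_f,P_1)+A(P_f,P_n)\}^2\le1-H^2/2 .$$

Suppose that $|t-\tau|\ge h$. In the segment containing the change, each fold has at least $\lfloor h/M\rfloor$ observations from each regime. All of them are scored by the same model. Conditionally on the training data, the gain $G_m$ on such a fold satisfies

$$\mathbb E(e^{G_m/2}\mid z_T)=\prod_{i\text{ in fold }m}A(P_{\hat f_T},P_i)\le(1-H^2/2)^{\lfloor h/M\rfloor}.$$

For folds of the other segment, the same expectation is at most one. Convexity over folds and independence of the two segments give

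$$\mathbb P\{G(t)\ge-d\}\le\exp\Bigl(\frac d{2M}-\frac{H^2}2\Bigl\lfloor\frac hM\Bigr\rfloor\Bigr)\le n^{-2}.$$

A union bound over $t$ proves (a).

(b) Modify the ideal learner only at lengths $t\in[\tau-2h,\tau-h)$. Note that $\sqrt n\le h=o(n)$ for large $n$. At these lengths, use independent list learners with

$$\delta=1/50,\qquad k=\lceil t/M\rceil,\qquad r=\lfloor\tfrac13\log_2n\rfloor .$$

With probability tending to one, $\mathcal E\cap\mathcal E_{(0,t]}$ holds for at least $h/2$ of these values. Each then succeeds in Lemma S1 independently, with conditional probability at least $n^{-1/3}/4$. Hence, with probability tending to one, some such $t$ has $G_{(0,t]}\ge\frac14M\log n$.

For $t\le\tau$, we have $G_{(t,n]}=\sum_{t<i\le\tau}\log(1+\theta y_i)$. The summands have mean asymptotic to $-\theta^2/2$ and variance asymptotic to $\theta^2$. Since $h\theta^2\to\infty$, Kolmogorov's inequality shows that, with probability tending to one,

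$$\min_{\tau-2h\le t\le\tau}G_{(t,n]}\ge-2h\theta^2=-\tfrac18M\log n-o(1).$$

Thus $\max_tG(t)\ge\frac14\log n-o(1)$.

For $|t-\tau|\le h$, the process $e^{G(t)}$ is a mean-one martingale as $t$ moves away from $\tau$ in either direction. By the maximal inequality, $G(t)\le\frac18\log n$ throughout this range with probability at least $1-2n^{-1/8}$. This proves (b), after fixing the lists as in Section S1. ∎

## S5 Proof of Theorem 4

(a) For fixed data, let

$$\varphi_i(T)=\frac{1+y_i\hat f_T(x_i)}{1+y_if_i^*(x_i)}-1\in[-1,B-1],\qquad e_i=\mathbb E_T\varphi_i(T).$$

Then $G_I=\sum_i\log(1+e_i)$. Put $s_0=(1-\rho)/2$ and $A=\log\{s_0/(2\eta)\}$, so that $A\ge B$.

*Step 1: A product with mean one.* Draw independent uniform variables $U_j\in(0,1)$, $j\in I$, and let $S_i=\{j:U_j>U_i\}$. If $U_i\le s_0$, form $T$ by keeping each element of $S_i$ independently with probability $\rho/(1-U_i)$. Let $\xi_i$ be the average of $\varphi_i(T)$ over this thinning. Otherwise set $\xi_i=0$. Define

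$$b(s)=(\eta/s)\,\mathbf 1\{2\eta\le s\le s_0\},\qquad Y=\prod_{i\in I}\{1+b(U_i)\xi_i\}.$$

Given $U$, the variable $\xi_i$ depends only on $z_i$ and $z_{S_i}$, and has mean zero over $z_i$. Integrating out the observations in increasing order of $U_i$ gives $\mathbb E(Y\mid U)=1$. Every factor is at least $1/2$, so Jensen's inequality yields

$$\mathbb E\exp(\mathbb E_U\log Y)\le1.\tag{S1}$$

*Step 2: Moments for fixed data.* Condition on $U_i=s\le s_0$. Marginally, $T$ is a subsample of $I\setminus\{i\}$ at rate $\rho$. Hence $\xi_i$ has mean $e_i$.

The pairs $(\mathbf 1\{j\in T\},\mathbf 1\{j\in S_i\})$ are independent over $j\ne i$. Their squared correlation is

$$c_s^2=\frac{\rho s}{(1-\rho)(1-s)}\le2\omega s .$$

Expand $\varphi_i(T)$ in the orthonormal basis of products of the standardized indicators of $T$. Conditioning on $S_i$ sends a basis function of degree $k$ to $c_s^k$ times the corresponding basis function for $S_i$. Since $\operatorname{Var}_T\varphi_i(T)\le B^2/4$,

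$$\mathbb E_U(\xi_i^2\mid U_i=s)\le e_i^2+\omega B^2s/2 .$$

*Step 3: Integration over $s$.* For $x\ge-1/2$, we have $\log(1+x)\ge x-x^2$. Therefore

$$
\begin{aligned}
\mathbb E_U\log\{1+b(U_i)\xi_i\}
&\ge\int_{2\eta}^{s_0}\Bigl\{\frac\eta se_i-\frac{\eta^2}{s^2}\Bigl(e_i^2+\frac{\omega B^2s}2\Bigr)\Bigr\}ds\\
&\ge\eta A\Bigl(e_i-\frac{e_i^2}{2A}-\frac{\eta\omega B^2}2\Bigr).
\end{aligned}
$$

For $-1<e\le B-1$, we have $\log(1+e)\le e-e^2/(2B)\le e-e^2/(2A)$. Summing over $i$ gives

$$\mathbb E_U\log Y\ge\eta A\,(G_I-\eta\omega B^2|I|/2).$$

Together with (S1), this proves (a).

(b) *Upper bound.* Under $\mathbb P_0$, take $B=2$ and $\eta=(\omega n)^{-1/2}$. Then $A\sim\frac12\log n$. Apply Lemma 1 with $R=1/(\eta A)$, $\zeta=2\eta\omega$, $d=0$ and $s=2$. This gives

$$\gamma_n^*\le\{2+(a_n+2)/A\}\sqrt{\omega n},$$

which implies both upper bounds.

*Lower bound.* It suffices to use one learner, repeated $q$ times. At lengths $t\in(n/2,2n/3]$, it returns the constant model

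$$\hat f_T=\tfrac12\sin\Bigl(\phi_t-\beta_t\sum_{j\in T}y_j\Bigr),\qquad\beta_t=\{\rho(1-\rho)t\}^{-1/2}.$$

At other lengths it returns $0$. The phases $\phi_t$ are independent and uniform on $[0,2\pi)$.

Write $1-\rho+\rho e^{\mathrm i\beta_t}=m_te^{\mathrm i\alpha_t}$. Uniformly in $t$, we have $m_t^{t-1}\to e^{-1/2}$ and $\alpha_t\sim\sqrt{\omega/t}$. Since the inclusions in $T$ are independent, on the segment $(0,t]$,

$$y_i\,\mathbb E_T\hat f_T=\tfrac12m_t^{t-1}\sin(\alpha_t+y_i\psi_t),\qquad\psi_t=\phi_t-\alpha_t\sum_{j\le t}y_j .$$

Given the data, the $\psi_t$ are independent and uniform modulo $2\pi$. With probability tending to one, one of them is within $n^{-2/3}=o(\alpha_t)$ of zero. For that $t$ and large $n$,

$$G_{(0,t]}=(1+o(1))\tfrac12e^{-1/2}\sqrt{\omega t}>\tfrac15\sqrt{\omega n}.$$

Also $G_{(t,n]}=G_{(0,n]}=0$. Fixing the phases by Fubini's theorem completes the proof. ∎

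## S6 Proof of Theorem 5

Put $\nu=M'b$. Then $\nu\sim p$, $\nu/\log n\to\infty$ and $\nu\le n^{1/6}\log n$.

*Step 1: A large gain on a short window.* A window $I$ of length $\nu$ has $M'$ nonempty folds of size $b$. This includes the case $M>M'$, since then $b=1$ for large $n$.

At $\lambda=0$, each fit is least squares on $p+2b$ observations. The inverse Wishart mean gives

$$\mathbb EL_I(0)=\nu\{1+p/(2b-1)\}\le\nu M'.$$

Let $\Pi$ be the projection onto the orthogonal complement of the columns of $X_I$. It has rank $3b$. The cross-fitted residuals are linear in $y_I$ and vanish when $y_I$ lies in the column space of $X_I$. Hence $L_I(0)=Z\|\Pi y_I\|^2$, where $Z$ depends only on $X_I$ and the direction of $\Pi y_I$.

The variables $Z$, $\|\Pi y_I\|^2\sim\chi^2_{3b}$ and $\|y_I-\Pi y_I\|^2\sim\chi_p^2$ are independent. In particular, $\mathbb EZ\le\nu M'/(3b)$. Consider the events

$$Z\le\frac{2\nu M'}{3b},\qquad\|\Pi y_I\|^2\le\frac{3b}{8M'},\qquad\|y_I-\Pi y_I\|^2\ge0.9p .$$

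For large $n$, the first and third each have probability at least $1/2$. The second has probability at least

$$\mathbb P\{\chi_1^2\le1/(8M')\}^{3b}\ge(M')^{-3b}\ge n^{-1/2}.$$

Together they imply $G_I\ge0.9p-\nu/4\ge p/2$.

Divide the sample into blocks of length $\nu$, with the last block absorbing the remainder. Use the even-numbered blocks other than the last as windows. There are at least $n/(3\nu)$ windows, and they are independent. The number $J$ of windows with $G_I\ge p/2$ therefore tends to infinity in probability.

*Step 2: Nonnegative gains elsewhere.* Segments of length at least $\nu$ generate at most $n^3$ training sets, each of size at least $\nu/2$. Chi-squared and conditional Gaussian tail bounds show that, with probability tending to one, all of them satisfy

$$\|y_T\|^2\le2|T|,\qquad\|X_T^\top y_T\|_\infty\le\sqrt{20|T|\log n}.$$

The lasso is then zero for $\lambda\ge9\sqrt{\log n}$. Thus $G_I\ge0$ on all these segments.

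*Step 3: The gain without a split.* The folds of $(0,n]$ have at most two sizes. Let $U_1$ and $U_2$ be the unions of the folds of each size.

Fix $\lambda$. All folds in $U_a$ use the same lasso penalty function. Let $\tilde f$ minimize the full-sample squared loss plus this penalty. Adding the optimality inequalities for $\tilde f$ and $\hat f_T$ shows that the loss of $\hat f_T$ on its held-out fold is at least that of $\tilde f$. Since this holds for every $\lambda$,

$$G_{(0,n]}\le\sum_{a=1}^2\Bigl\{\|y_{U_a}\|^2-\min_f\|y_{U_a}-X_{U_a}f\|^2\Bigr\}.$$

The right side is nonnegative and has mean at most $2p$.

Cutting out the $J$ windows uses $2J$ changepoints. It reduces (1) by at least

$$J(p/2-2\gamma)-O_P(p)\ge Jp/10-O_P(p),$$

which is positive with probability tending to one. ∎

## S7 Proof of Proposition 1

By Kolmogorov's inequality, the centered partial sums of $z_i$, $z_i^2$ and $z_i^3$ are uniformly $O_P(\sqrt n)$. Each training set is a union of at most two intervals.

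Let $m_T$ be the average of $\mathbb Ez_i$ over $T$. The corresponding Gaussian mixture has third central moment $-2m_T(1-m_T^2)$. Uniformly over training sets with $|T|\ge n/4$, it follows that

$$\hat f_T=g(m_T)+O_P(n^{-1/2}),\qquad g(m)=m-\tfrac92m(1-m^2).$$

Note that $g(\pm1)=\pm1$ and $g(\mp1/3)=\pm1$.

(a) On the segments in question, the means $m_T$ and $m_J$ of a training set $T$ and its validation fold $J$ are within $O(n^{-1}\log^2n)$ of the same value $\pm1$. The difference of risks is therefore

$$|J|\{(\hat f_T-m_J)^2-(m_T-m_J)^2\}=O_P(1).$$

(b) On $(0,n]$, a fold with mean $\pm1$ has $m_T=\mp1/3+O(v/n)$. Its fitted model is thus $\pm1+O_P(n^{-1/2})$. Every fold is predicted at the parametric rate, so $G_{(0,n]}=O_P(1)$.

Half the squared loss satisfies Condition 1. Theorem 2(a) therefore gives $\mathbb Ee^{G_I/8}\le1$ for every $I$. Lemma 1 with $q=1$, $R=8$, $\zeta=0$ and $d=s=(\log n)/9$ shows that $\mathbb P(\widehat K\ge1)\to0$. ∎
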